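# Strategyproof and Proportional Multiwinner Voting with Interval Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peters (2018) proved that approval-based committee rules cannot combine proportionality, strategyproofness and weak efficiency. He asked whether a proportional rule can be strategyproof when candidates lie on a line and voters approve intervals. We show that it can, for a known axis and voters who maximise their number of approved winners. Our rule is deterministic, anonymous and weakly efficient, and it always returns a committee that is in the core and satisfies EJR+, even under the Droop quota. A variant without weak efficiency is group-strategyproof: no coalition can make all its members better off.

We also prove limits on deterministic strategyproof rules with $n$ voters and $k$ seats. On a line with at least $3k$ candidates, every Pareto optimal such rule sometimes leaves a unanimous group of about $n/(2k^{0.631})$ voters unrepresented. This loss disappears if a candidate may hold several seats. With rectangular preferences in the plane, some candidate sets force a group of about $4n/(3k)$ voters to be ignored. With unrestricted preferences and sufficiently many candidates, the group can have size about $n/(360k^{0.994})$. The last two bounds need no efficiency assumption.

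## 1 Introduction

Proportional multiwinner rules promise that every sufficiently large group of like-minded voters will be represented. Axioms such as EJR+ [7] and the core [2] make this promise precise, but they are evaluated on the ballots that voters submit. A voter who expects one of her favourites to win anyway may leave that candidate off her ballot. She then appears underrepresented, and the rule compensates her with a further seat.

Peters [15] showed that this problem is unavoidable. If $k\ge3$ divides the number of voters and there are more than $k$ candidates, no resolute rule satisfies even weak forms of proportionality, strategyproofness and efficiency.

In single-winner voting, the classical escape from such impossibilities is spatial: on a line, the median rule is strategyproof [4, 14]. The approval counterpart is the *Candidate Interval* (CI) domain [11], in which each voter approves an interval of a left-to-right axis. Peters reported that his computer search found no impossibility on this domain for small parameters, and left open the following question [15, Section 7]: *is there a proportional committee rule that cannot be manipulated on the CI domain?*

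Our starting point is a construction that was designed for another purpose. Springham, Elkind, de Keijzer and Polukarov [19] study elicitation from voters who approve axis-aligned boxes in a $d$-dimensional issue space. For $d=1$, their procedure `QuantSel` obtains EJR+ from the distribution of the voters' *left endpoints* alone. We show that this procedure also removes the incentive to free-ride.

**Our results and techniques.** Throughout, rules are deterministic and return one committee, candidate positions are known, and a voter's utility is her number of approved winners.

- **A strategyproof rule in the core (Section 3).** We answer Peters' question affirmatively for all numbers of voters, candidates and seats. We give two completions of `QuantSel` that satisfy the core and EJR+ under the Droop quota. One is strategyproof and weakly efficient, so it meets all three of Peters' axioms. The other is group-strategyproof. The key step is that a voter who could still gain cannot reduce the number of winners on *either* side of her interval.
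- **Pareto optimality (Section 4).** Weak efficiency cannot be strengthened to Pareto optimality. On a line with at least $3k$ candidates, a strategyproof and Pareto optimal rule guarantees a seat only to groups of more than $n/(2k^{\log_3 2})-1$ voters. The proof shows that doubling a group triples the number of seats it can force. If candidates are parties that may hold several seats, then strategyproofness, Pareto optimality and the core are compatible on the line.
- **More than one issue (Section 5).** Here we assume neither efficiency nor anonymity. For suitable candidates in the plane, strategyproofness raises the group size needed for a seat above $n/\lceil 3(k+1)/4\rceil$. For unrestricted ballots over sufficiently many candidates, it raises this size above $n/(360k^{0.994})$. Thus the loss in Peters' theorem is polynomial in $k$.

**Related work.** See [13] for an overview of approval-based multiwinner voting. Impossibility theorems in the style of [15] are known for irresolute rules [12] and for anonymous rules in party-approval elections [10]. For divisible outcomes, strategyproofness and efficiency are incompatible with giving every voter a positive share [5]. These results concern unrestricted ballots.

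Core committees were known to exist on the CI domain [16], and they have recently been shown to exist in general [3]. On the CI domain they can also be obtained by systematically rounding a fractional core outcome [1]. Our proportionality argument is close in spirit to [1, 16]. What is new is that the core can be selected without creating incentives to lie.

Quantile constructions for interval preferences appear in [18, 19]. The main clause of our rule is `QuantSel`, and our EJR+ argument adapts the one-dimensional analysis of [19]. Placing facilities at percentiles of the voters' peaks is a known strategyproof method when each voter cares about her nearest facility [20]. In our setting a voter counts all her approved winners and no candidate can be elected twice, which is what makes free-riding attractive. The cycle of profiles in Section 5 is due to Peters [15]. We add a version that tolerates errors, and a way to iterate it.

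**Outline.** Section 2 gives definitions. Section 3 presents the rules and proves the main theorem. Sections 4 and 5 treat Pareto optimality and higher dimensions. Section 6 collects the results and Section 7 concludes.

## 2 Preliminaries

There are $n$ voters, a set $C$ of $m$ candidates, and a committee size $1\le k\le m$. A *domain* is a family of nonempty subsets of $C$, called admissible ballots. A *profile* $P$ assigns an admissible ballot $A(v)$ to each voter $v$, and its *support* is $\bigcup_v A(v)$. A *rule* $f$ maps each profile to a committee $W\subseteq C$ of size $k$. We write $[t]=\{1,\dots,t\}$.

**Definition 1 (Proportionality).** Let $q=n/(k+1)$.

- $W$ is in the *Droop core* if, for every $T\subseteq C$, at most $q|T|$ voters have $|A(v)\cap T|>|A(v)\cap W|$.
- $W$ satisfies *Droop EJR+* if, for every $c\notin W$ and $\ell\in[k]$, at most $q\ell$ voters have $c\in A(v)$ and $|A(v)\cap W|<\ell$.

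Since $q<n/k$, these conditions imply the usual core and EJR+; see [8] for Droop versions of such axioms. Each also implies *justified representation* (JR): no group of at least $n/k$ voters with a commonly approved candidate is left without any approved winner.

**Definition 2 (Incentives).** A rule $f$ is *strategyproof* if
$$|f(P')\cap A(v)|\le |f(P)\cap A(v)|$$
whenever $v$ has ballot $A(v)$ in $P$ and $P'$ differs from $P$ only in her ballot. It satisfies *participation* if the same holds when $P'$ is a nonempty profile obtained by deleting $v$. It is *group-strategyproof* if no nonempty coalition can change its ballots so that every member gets strictly more truly approved winners.

**Definition 3 (Efficiency).** A rule is *weakly efficient* if its committee lies in the support whenever the support has at least $k$ members. It is *Pareto optimal* if no other committee ever gives all voters at least as many approved winners, and some voter more.

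Weak efficiency is Peters' efficiency axiom. JR and strategyproofness as defined here imply his other two axioms. We state our negative results in terms of the following quantity.

**Definition 4 (Threshold).** For fixed $n$, the *threshold* $\tau(f)$ is the least $t\in[n+1]$ such that $f$ elects a candidate $c$ whenever at least $t$ voters report $\{c\}$.

JR implies $\tau(f)\le\lceil n/k\rceil$. A lower bound on $\tau(f)$ therefore limits every relaxation of JR, EJR+ or the core that enlarges the quota.

A *bloc* is a set of voters who all report the same ballot. We use a standard observation.

**Lemma 5 (Blocs).** *Let $f$ be strategyproof. If some voters all replace their ballots by the same ballot $X$, the number of winners in $X$ does not decrease.*

*Proof.* Change one ballot at a time. If a step decreased this number, a voter with true ballot $X$ would gain by undoing that step. ∎

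## 3 The Model and the Sweep Rules

In the spatial model of [19], candidates are points in $[0,1]^d$, and a ballot is the set of candidates in an axis-aligned box. For $d=1$ we identify $C$ with $[m]$ and obtain the *interval domain*, in which $A(v)=[a_v,b_v]$. In Sections 3 and 4, all intervals are sets of integers.

For $0\le x\le m$, define
$$F(x)=\frac{|\{v:a_v\le x\}|}{n},\qquad Q(x)=\min\{k,\lfloor (k+1)F(x)\rfloor\}.$$
We think of $Q(x)$ as the number of seats that are due by position $x$. The following procedure takes a set $Z$ of eligible candidates that contains the support.

> **Algorithm 1: Sweep$(P,Z)$.**
>
> 1. If $|Z|<k$, return $Z$ together with the leftmost $k-|Z|$ other candidates.
> 2. Set $W\gets\varnothing$. For each $c\in Z$ from left to right, add $c$ to $W$ if
>    - $|W|<Q(c)$ (*a seat is due*), or
>    - $|Z\cap[c,m]|=k-|W|$ (*the closing condition*).
> 3. Return $W$.

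The *plain sweep* uses $Z=C$. The *trimmed sweep* takes $Z$ to be the support. Without the closing condition, the plain sweep is `QuantSel`$(C,1/(k+1),F)$ of [19], with ties broken to the left.

For example, let $m=6$ and $k=3$, with ballots $\{1\}$, $\{1\}$ and $[4,6]$. Two seats are due at candidate 1 and a third at candidate 4. The plain sweep elects $\{1,2,4\}$, and the trimmed sweep elects $\{1,4,5\}$.

**Theorem 6 (Main theorem).** *On the interval domain, for all $n$ and all $k\le m$, both sweeps are anonymous, strategyproof and computable in time $O(n+m)$. Both satisfy participation, the Droop core and Droop EJR+. Moreover, the trimmed sweep is weakly efficient, and the plain sweep is group-strategyproof.*

We first check the committee size. Whenever Step 2 reaches a candidate $c$, we have $0\le k-|W|\le |Z\cap[c,m]|$. Indeed, $c$ is added only when $|W|<k$, and it is skipped only when the second inequality is strict. Hence exactly $k$ candidates are elected.

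Anonymity, the running time and weak efficiency of the trimmed sweep are immediate. Propositions 9, 11 and 12 prove the remaining claims. We write $\Phi(x)=|W\cap[1,x]|$ for the number of winners up to $x$.

**Lemma 7 (Sweep invariants).** *Suppose $|Z|\ge k$.*

1. *For every $x$, either $\Phi(x)\le Q(x)$ or $Z\cap(x,m]\subseteq W$.*
2. *If $c\in Z\setminus W$, then $\Phi(x)\le Q(x)$ for all $x\le c$, and $\Phi(c)=Q(c)$.*

*Proof.* Once the closing condition holds, it continues to hold, and all remaining members of $Z$ are elected. If it has not held at any candidate up to $x$, then every winner up to $x$ was elected because a seat was due. As $Q$ is non-decreasing, $\Phi(x)\le Q(x)$. This proves (1).

If $c\in Z$ loses, the closing condition has not held up to $c$, which gives the inequality in (2). No seat was due at $c$, so also $\Phi(c)\ge Q(c)$. ∎

### 3.1 Proportionality

Sort the voters by left endpoint and assign to the $i$-th voter the real segment from $i-1$ to $i$. Cut the segment from $0$ to $n$ into $k+1$ pieces of length $q$, numbered $0,\dots,k$. Call $r$ a *rank* of a voter if her segment overlaps piece $r$ in positive length. A voter may have several ranks. Comparing lengths gives:

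$$\text{if the voters in } H \text{ have at most } j \text{ ranks in total, then } |H|\le qj. \tag{1}$$

**Lemma 8 (Ranks).** *Let a voter with ballot $[a,b]$ have rank $r$, and let $c\in[a,b]\setminus W$. Then $\Phi(a-1)\le r\le\Phi(c)$.*

*Proof.* If she is the $i$-th voter, then $nF(a-1)\le i-1<(r+1)q$ and $nF(a)\ge i>rq$. Thus $Q(a-1)\le r\le Q(a)$. Since $c\in Z\setminus W$, we have $|Z|\ge k$, and Lemma 7(2) gives
$$\Phi(a-1)\le Q(a-1)\le r\le Q(a)\le Q(c)=\Phi(c).\qquad∎$$

**Proposition 9.** *Both sweeps satisfy Droop EJR+ and the Droop core.*

*Proof.* For EJR+, fix $c\notin W$ and $\ell\in[k]$. By Lemma 8, a supporter of $c$ with rank $r$ has $r\le\Phi(c)$ and approves at least $\Phi(c)-r$ winners. If she approves fewer than $\ell$ winners, then $\Phi(c)-\ell<r\le\Phi(c)$. Only $\ell$ ranks qualify, so (1) applies.

For the core, let $w_1<\dots<w_k$ be the winners and put $w_0=0$. Fix $T\subseteq C$, and write $\delta(I)=|T\cap I|-|W\cap I|$. Call $r\in\{0,\dots,k\}$ *bad* if $\delta((w_r,b])>0$ for some $b>w_r$.

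*Every rank of a voter who prefers $T$ is bad.* Let her ballot be $[a,b]$, so that $\delta([a,b])>0$. Let $c$ be the first loser in $[a,b]$, and let $r$ be one of her ranks. Lemma 8 gives $w_r<c\le b$. There are two cases.

- If $w_r<a$, then $(w_r,a)$ contains no winner, because $\Phi(a-1)\le r$.
- If $w_r\ge a$, then $[a,w_r]$ contains only winners, by the choice of $c$.

In both cases $\delta((w_r,b])\ge\delta([a,b])>0$.

*At most $|T|$ ranks are bad.* Take the least bad $r$ and an interval $(w_r,b]$ witnessing this. If the interval contains $j$ winners, it contains at least $j+1$ members of $T$. Charge the ranks $r,\dots,r+j$ to distinct such members. Any uncharged bad rank $r'$ exceeds $r+j$, so $w_{r'}>b$. Repeating with the least such rank therefore uses a disjoint interval. In the end, every bad rank is charged to its own member of $T$.

By (1), at most $q|T|$ voters prefer $T$. ∎

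### 3.2 Strategyproofness

We compare runs on two profiles $P$ and $P'$, and mark the objects of the second run with primes.

**Lemma 10 (Comparison).** *Let $|Z|,|Z'|\ge k$, and let $0\le y\le z\le c$ with $c\in Z\setminus W$. Suppose that $\Phi'(y)\ge\Phi(y)$, that $Q'\ge Q$ on $(y,z]$, and that $W\cap(y,z]\subseteq Z'$. Then $\Phi'(z)\ge\Phi(z)$.*

In words, the second run cannot fall behind while at least as many seats are due in it.

*Proof.* Otherwise, take the first $x\in(y,z]$ with $\Phi'(x)<\Phi(x)$. Then $x\in W\setminus W'$ and $\Phi'(x-1)=\Phi(x)-1$. By Lemma 7(2), $\Phi'(x-1)<Q(x)\le Q'(x)$. Since $x\in Z'$, the second run elects $x$, a contradiction. ∎

**Proposition 11.** *Both sweeps are strategyproof and satisfy participation.*

*Proof.* Let a voter have ballot $[a,b]$ in $P$, and obtain $P'$ by changing or deleting this ballot. In $P$ she is counted in $F(x)$ exactly when $x\ge a$. For either kind of deviation it follows that
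$$Q'\ge Q\text{ on }[0,a-1],\qquad Q'\le Q\text{ on }[a,m],\qquad Z\setminus[a,b]\subseteq Z'.$$

If $[a,b]\subseteq W$, she cannot gain. Otherwise, let $c$ be the last loser in $[a,b]$. Then $c\in Z\setminus W$, so $|Z|\ge k$ and $W\subseteq Z$. If $|Z'|<k$, then $W'\supseteq Z'\supseteq W\setminus[a,b]$, and again she does not gain. So assume $|Z'|\ge k$.

*Winners to her left.* Lemma 10, with $y=0$ and $z=a-1$, gives $\Phi'(a-1)\ge\Phi(a-1)$.

*Winners to her right.* Apply Lemma 7(1) to the second run at $c$. In the first alternative, $\Phi'(c)\le Q'(c)\le Q(c)=\Phi(c)$. Since $(c,b]\subseteq W$, this gives $\Phi'(b)\le\Phi(b)$. In the second alternative, $W'\supseteq Z'\cap(b,m]\supseteq W\cap(b,m]$. Both committees have size $k$, so again $\Phi'(b)\le\Phi(b)$.

Together, $\Phi'(b)-\Phi'(a-1)\le\Phi(b)-\Phi(a-1)$, as required. ∎

**Proposition 12.** *The plain sweep is group-strategyproof.*

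*Proof.* Suppose that a coalition $H$ changes $P$ to $P'$ and all its members gain. Put $D=\Phi'-\Phi$. Each true ballot $[a_v,b_v]$ with $v\in H$ contains a candidate outside $W$; let $c_v$ be the last one. Since $(c_v,b_v]\subseteq W$ and $v$ gains,
$$D(c_v)\ge D(b_v)>D(a_v-1). \tag{2}$$

Call a position $y$ *open* if $D(y)\ge0$, $F'(y)\ge F(y)$, and $a_v>y$ for some $v\in H$. Position $0$ is open. Let $y$ be the largest open position, and choose $u\in H$ with the least $a_u>y$.

No member of $H$ has her true left endpoint in $(y,a_u-1]$. Hence $F'-F$ is non-decreasing on $[y,a_u-1]$, and $Q'\ge Q$ there. Lemma 10 gives $D(a_u-1)\ge0$, so $D(c_u)>0$ by (2).

Thus $W'$ has fewer winners than $W$ to the right of $c_u$, and it does not contain all of $(c_u,m]$. As $Z'=C$, Lemma 7 yields
$$Q'(c_u)\ge\Phi'(c_u)>\Phi(c_u)=Q(c_u).$$
So $F'(c_u)>F(c_u)$, which requires a member of $H$ whose true left endpoint exceeds $c_u$. Therefore $c_u$ is open. This contradicts the choice of $y$, because $c_u\ge a_u>y$. ∎

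This completes the proof of Theorem 6.

### 3.3 Truthful elicitation

In one dimension, a Planar query of [19] can ask a voter whether $a_v>c$ for a candidate $c$. The plain sweep keeps its incentive guarantee when it is run through such queries.

**Corollary 13.** *On every interval profile, the plain sweep can be computed exactly with*
$$O\!\left(\log(2k)+\frac{k\log(2n)\log(2m)}{n}\right)$$
*Planar queries per voter, amortized and in expectation. For every outcome of the random choices, no coalition can make all its members better off by answering falsely while the other voters answer truthfully.*

*Proof.* The function $Q$ is determined by the $\lceil rq\rceil$-th smallest left endpoints for $r\in[k]$. We find these by randomised partial sorting [9]. In a group containing a required order statistic, choose a random voter as pivot and find her left endpoint by binary search. Use at most two queries per voter to split the group into smaller, equal and larger endpoints. Recurse on the smaller and larger parts where needed.

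At depth $i$, the group containing a given order statistic has expected size at most $(3/4)^in$. The expected cost of splitting is therefore at most $2\sum_i\min\{n,k(3/4)^in\}=O(n\log 2k)$. The expected number of pivots is at most $k\sum_i\min\{1,(3/4)^in\}=O(k\log 2n)$.

Omit every query whose answer follows from that voter's earlier answers. Then any sequence of answers is consistent with some interval ballots, and the output is the plain sweep on those ballots. Proposition 12 applies. ∎

## 4 Pareto Optimality

We next ask whether weak efficiency in Theorem 6 can be strengthened. The answer depends on whether a candidate can be elected more than once.

### 4.1 Distinct candidates

**Theorem 14.** *Let $m\ge3k$. Every strategyproof and Pareto optimal rule $f$ on the interval domain satisfies*
$$\tau(f)>\frac{n}{2k^{\log_3 2}}-1.$$
*If $k\ge5$ and $n$ is sufficiently large in terms of $k$, then $f$ violates JR.*

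The idea is that two groups can each free-ride on the other for a shared middle interval. Together they then force three intervals.

*Proof.* Let $t=\tau(f)$ and $x_j=2^j(t+1)-1$. We prove the following by induction on $j$.

> If $x_j$ voters report an interval $I$ of $3^j$ candidates, and every other ballot contains $I$ or is disjoint from $I$, then all of $I$ is elected.

For $j=0$ this is the definition of $t$. For the step, split an interval $I$ of $3^{j+1}$ candidates into consecutive thirds $L,M,R$. Split the $x_{j+1}=2x_j+1$ voters into two blocs of size $x_j$ and one additional voter. Keep all other ballots fixed, and let the additional voter report $M$. Write $f(B_1,B_2)$ for the outcome when the blocs report $B_1$ and $B_2$.

By induction, $M\subseteq f(L,M)$. By Lemma 5, the committee $f(L,M\cup R)$ therefore has at least $3^j$ members in $M\cup R$. In this profile, every supporter of a candidate in $R$ approves all of $M$, and the additional voter approves only $M$. If a member of $M$ lost, some member of $R$ would win, and exchanging the two would be a Pareto improvement. Hence $M\subseteq f(L,M\cup R)$.

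Induction also gives $L\subseteq f(L,M\cup R)$. By Lemma 5,
$$L\cup M\subseteq f(L\cup M,M\cup R).$$
By the symmetric argument, the same committee contains $M\cup R$, so it contains $I$. By Lemma 5, $I$ remains elected when all $x_{j+1}$ voters switch to $I$. This completes the induction.

Now take $j=\lfloor\log_3k\rfloor+1$, so that $k<3^j\le m$. If $n\ge x_j$, a profile in which everyone reports the same interval of length $3^j$ has more than $k$ winners. Hence $n<x_j$, and $t>n/2^j-1$. The first claim follows from $2^j\le2k^{\log_32}$. For $k\ge5$ we have $2^j<k$, so $t>\lceil n/k\rceil$ for large $n$. ∎

### 4.2 A Special Case: Parties

In a *party-approval election* [6], committees and deviations are multisets of candidates, and utilities count seats with multiplicity. For $r\in[k]$, let
$$\alpha_r=\min\{x:F(x)\ge r/(k+1)\},\qquad \beta_r=\min\{b_v:b_v\ge\alpha_r\}.$$
Some ballot starts at $\alpha_r$, so $\beta_r$ exists. The *sliding rule* gives seat $r$ to party $\beta_r$.

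**Theorem 15.** *For party-approval elections on the interval domain, the sliding rule is anonymous, strategyproof and Pareto optimal, and its outcome is in the Droop core.*

*Proof.* Anonymity is immediate.

*Core.* Replace each party by $k+1$ consecutive clones. Seats then become due only at first clones, and the plain sweep fills them within the same party. The closing condition can hold only within the last party, where all $k$ seats are already due. So the plain sweep elects the multiset $\{\alpha_1,\dots,\alpha_k\}$.

A blocking deviation has at most $k$ seats and can be represented by clones. By Proposition 9, this multiset is therefore in the Droop core. Every ballot containing $\alpha_r$ also contains $\beta_r$. Sliding thus harms nobody, and it preserves the core.

*Strategyproofness.* Consider a voter with ballot $[a,b]$ and a seat $r$ with $\beta_r\notin[a,b]$. We show that no misreport moves this seat into $[a,b]$.

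- If $\beta_r>b$, then $\alpha_r>b$ by the definition of $\beta_r$. Since $F'(b)\le F(b)$, we get $\beta_r'\ge\alpha_r'>b$.
- If $\beta_r<a$, then $F'(\alpha_r)\ge F(\alpha_r)$, so $\alpha_r'\le\alpha_r$. Another voter's ballot still ends at $\beta_r$, so $\beta_r'\le\beta_r<a$.

*Pareto optimality.* We claim that every ballot $A(v)$ belongs to a family of pairwise disjoint submitted ballots that covers all the seats. Start with $A(v)$ and extend the family outwards.

- If the leftmost chosen ballot starts at $a$ and some seat lies to its left, take the largest $\beta_r<a$. Add a ballot ending at $\beta_r$.
- If the rightmost chosen ballot ends at $b$ and some seat lies to its right, take the smallest $\beta_r>b$. Since $b$ is a right endpoint, $\alpha_r>b$. Add a ballot starting at $\alpha_r$; it contains $\beta_r$.

This proves the claim. The utilities of the voters in the family sum to $k$ under the sliding rule, and to at most $k$ under any committee. So if $v$ gains, another member of the family loses. ∎

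## 5 More Than One Issue

We now show that Theorem 6 does not extend to higher dimensions, even if anonymity and efficiency are dropped.

### 5.1 A rotation lemma

Fix three disjoint blocs and the ballots of all other voters. Write $(B_1,B_2,B_3)$ for the profile in which the blocs report $B_1$, $B_2$ and $B_3$.

Let $X_0,X_1,X_2,X_3$ be disjoint sets of $s$ candidates each, and let $Y\supseteq X_0\cup X_1$ be disjoint from $X_2\cup X_3$. Call $Y$, the sets $X_i$ and the unions $X_{ij}=X_i\cup X_j$ *basic*, and assume that they are admissible. Put $U=Y\cup X_2\cup X_3$.

**Lemma 16 (Rotation).** *Let $f$ be strategyproof, and suppose that:*

1. *whenever one bloc reports some $X_i$ and the other two report basic sets disjoint from $X_i$, all of $X_i$ is elected;*
2. *$X_1\subseteq f(Y,X_2,X_3)$.*

*Then, for some basic reports, at least $22s/7$ members of $U$ are elected.*

In words, three blocs that can each force $s$ seats can together force a constant factor more than $3s$.

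*Proof.* Consider the following cycle of profiles, which follows Peters [15]. Set $P_7=P_0$.

| $i$ | $P_i$ | $L_i$ |
|---|---|---|
| 0 | $(Y,X_2,X_3)$ | $X_1$ |
| 1 | $(X_0,X_{12},X_3)$ | $X_2$ |
| 2 | $(X_0,X_1,X_{23})$ | $X_3$ |
| 3 | $(X_0,X_{13},X_2)$ | $X_1$ |
| 4 | $(X_0,X_3,X_{12})$ | $X_2$ |
| 5 | $(X_0,X_{23},X_1)$ | $X_3$ |
| 6 | $(X_0,X_2,X_{13})$ | $X_1$ |

In the step from $P_i$ to $P_{i+1}$, the set $L_i$ passes from one bloc to another. The other three sets among $X_0,\dots,X_3$ can be named $J,K,M$ so that:

- the *giver* changes from a ballot $B\supseteq K\cup L_i$ to $K$;
- the *taker* changes from $J$ to a ballot $B'\supseteq J\cup L_i$;
- the third bloc reports $M$ throughout.

In every step, $B\cap B'=L_i$ and $M$ is disjoint from $B\cup B'$. For $i\le5$ we also have $B'=J\cup L_i$ and $L_{i+1}=J$. Let $P_i^*$ be the profile in which only the taker has changed. Let $3s+e$ be the largest number of winners in $U$ over $P_0^*,\dots,P_6^*$.

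We show by induction that $|f(P_i)\cap L_i|\ge s-ie$ for $i\le6$. For $i=0$ this is assumption 2. Suppose it holds for some $i\le 6$.

By assumption 1, $J\subseteq f(P_i)$, so Lemma 5 gives $|f(P_i^*)\cap B'|\ge2s-ie$. Also $M\subseteq f(P_i^*)$. This leaves at most $(i+1)e$ winners in $B\setminus L_i$, so
$$|f(P_i^*)\cap B|\le s+(i+1)e.$$
By Lemma 5 applied to the giver, the same bound holds for $|f(P_{i+1})\cap B|$. Since $K\subseteq f(P_{i+1})$, we obtain
$$|f(P_{i+1})\cap L_i|\le(i+1)e. \tag{3}$$

In $P_{i+1}$ the taker could obtain all of $J$ by reporting $J$. Hence $|f(P_{i+1})\cap B'|\ge s$ by Lemma 5. For $i\le5$, this and (3) give $|f(P_{i+1})\cap J|\ge s-(i+1)e$, which completes the induction.

For $i=6$, inequality (3) reads $|f(P_0)\cap X_1|\le7e$. By assumption 2, $e\ge s/7$. ∎

### 5.2 Rectangles in the plane

**Theorem 17.** *For every $k\ge3$ there are $k+1$ candidates in the plane such that every strategyproof rule $f$ for axis-aligned rectangular ballots satisfies*
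$$\tau(f)>\frac{n}{\lceil3(k+1)/4\rceil}.$$
*In particular, $f$ violates JR whenever $k$ divides $n$.*

*Proof.* A *diamond* is a scaled translate of $\{(\pm1,0),(0,\pm1)\}$. Each of its points is the unique extreme point in one axis direction. So the bounding rectangle of any subset contains no further point of the diamond. Write $k+1=4r+p$ with $0\le p\le3$. Place $r$ diamonds and $p$ single candidates so that their bounding rectangles are disjoint.

Let $t=\tau(f)$. We claim that $3t$ voters who report a whole diamond get all four of its members, whatever the other voters report. Split them into three blocs of size $t$. Let $Y$ be a pair in the diamond, and let $X_2,X_3$ be the two remaining singletons.

The first bloc could force a member of $Y$, so $f(Y,X_2,X_3)$ meets $Y$ by Lemma 5. Let $X_1$ consist of an elected member of $Y$, and let $X_0=Y\setminus X_1$. Lemma 16 with $s=1$ gives reports under which more than three members of the diamond, hence all four, are elected. Lemma 5 now proves the claim.

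If $n\ge(3r+p)t$, assign $3t$ voters to each diamond and $t$ voters to each single candidate, and let any others report $C$. Then all $k+1$ candidates are elected, which is impossible. Finally, $3r+p=\lceil3(k+1)/4\rceil$, and this is at most $k$ for $k\ge3$. ∎

**Remark 18 (The axis must be fixed).** In every profile used in this proof, the ballots inside a diamond are singletons, the whole diamond, and at most two distinct pairs. Each such profile is an interval profile for *some* ordering of the candidates. So Theorem 6 would be false if the axis were allowed to depend on the reports.

### 5.3 Unrestricted ballots

If the candidates are the unit vectors in $[0,1]^m$, every set of candidates is cut out by a box. With no bound on the number of issues, the spatial model thus contains the unrestricted domain.

**Theorem 19.** *For all $n$ and $k$ there is an $m_0$ such that, for $m\ge m_0$, every strategyproof rule $f$ on the unrestricted domain satisfies*
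$$\tau(f)>\frac{n}{360\,k^{0.994}}.$$

We would like to iterate Lemma 16. However, it assumes that *prescribed* sets can be forced, and it concludes only that *some* larger set can be forced. Ramsey's theorem removes this difference.

**Lemma 20 (Order invariance).** *Fix $n,k,t$. Suppose that, for infinitely many $m$, there is a strategyproof rule on the unrestricted domain with threshold at most $t$. Then there is a function $f^*$ on profiles of $n$ nonempty finite subsets of $\mathbb Q$ that selects at most $k$ members of the support, is strategyproof, has threshold at most $t$, and commutes with order-preserving relabellings of the support.*

The proof is deferred to Appendix A. Lemmas 5 and 16 do not use the committee size, so they apply to $f^*$.

*Proof of Theorem 19.* Let $t=\lfloor n/(360k^{0.994})\rfloor$. We may assume $t\ge1$. If the theorem fails, Lemma 20 supplies a function $f^*$.

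The *span* of a finite set $T\subset\mathbb Q$ is the rational interval $[\min T,\max T]$. Say that *$x$ voters force $g$ seats* if the following holds: whenever $x$ voters report the same $g$-element set $T$ and no other ballot meets its span, all of $T$ is elected. The same then holds for smaller nonempty sets: enlarge the set by sufficiently close points and use Lemma 5.

By assumption, $t$ voters force one seat. We prove:

$$\text{if } x \text{ voters force } g \text{ seats, then } 360x \text{ voters force } 374g \text{ seats.} \tag{4}$$

Put $s=119g$.

*Step 1: sets with two parts.* Suppose $120x$ voters report an $s$-element set $X=X'\cup X''$, where $X'$ lies to the left of $X''$ and one part may be empty. Suppose no other ballot meets the span of either part. We claim that all of $X$ is elected.

Cut the two parts into consecutive chunks of size at most $g$. This needs $\lceil|X'|/g\rceil+\lceil|X''|/g\rceil\le120$ chunks. Assign $x$ of the voters to report each chunk, and let any spare voters report a distant point. All chunks are then elected. By Lemma 5, they remain elected when the $120x$ voters switch to $X$.

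*Step 2: rotation.* Now let $360x$ voters report a set $T$ of size $374g$ whose span meets no other ballot. Split them into three blocs of size $120x$. Inside the span of $T$, choose sets $Y,X_2,X_3$ with pairwise disjoint spans, where $|X_2|=|X_3|=s$ and $|Y|=(k+1)(s+1)$.

By Step 1 and Lemma 5, $f^*(Y,X_2,X_3)$ contains at least $s$ members of $Y$. Let $X_1$ consist of $s$ of them. There are at most $k$ winners, so some $s$ consecutive members of $Y$ all lose. Let $X_0$ consist of these.

Assumption 2 of Lemma 16 holds by construction. For assumption 1, note that the span of $X_0$ contains no member of $X_1$, so $X_0$ splits $X_1$ into at most two parts. The span of each part meets no basic set disjoint from $X_1$. For $i\in\{0,2,3\}$, the span of $X_i$ meets no basic set disjoint from $X_i$. Step 1 therefore gives assumption 1.

Hence some reports elect a set $T'$ of $22s/7=374g$ points in the span of $T$. By Lemma 5, $T'$ is elected when all $360x$ voters report $T'$. No other ballot meets the span of $T$, so this profile is order-isomorphic to the one in which they report $T$. Thus $T$ is elected there, which proves (4).

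*Step 3: iteration.* Let $j=\lfloor\log_{374}k\rfloor+1$. Since $\log_{374}360<0.994$,
$$360^jt\le360\,k^{0.994}\,t\le n.$$
By (4), $360^jt$ voters force $374^j>k$ seats. Letting the remaining voters report a distant point gives a profile with more than $k$ winners, a contradiction. ∎

## 6 Putting It Together

Table 1 collects the results. Both sweeps and the sliding rule have threshold at most $\lfloor n/(k+1)\rfloor+1$, which is the benchmark for the lower bounds. In the box model, Theorems 6 and 17 show that a strategyproof JR rule exists for every candidate set, electorate size and committee size if and only if $d=1$.

**Table 1.** Deterministic strategyproof rules.

| Ballots | Further requirement | Result | Theorem |
|---|---|---|---|
| Intervals | Weak efficiency | Droop core and Droop EJR+ attainable | 6 |
| Intervals | Group-strategyproofness | Droop core and Droop EJR+ attainable | 6 |
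| Intervals of parties | Pareto optimality | Droop core attainable | 15 |
| Intervals, $m\ge3k$ | Pareto optimality | $\tau>n/(2k^{\log_32})-1$ | 14 |
| Rectangles, suitable candidates, $k\ge3$ | None | $\tau>n/\lceil3(k+1)/4\rceil$ | 17 |
| Unrestricted, $m\ge m_0(n,k)$ | None | $\tau>n/(360k^{0.994})$ | 19 |

## 7 Conclusion

On a known left-to-right axis, a rule can be strategyproof while always selecting a core committee that satisfies EJR+. Such a rule can also be made weakly efficient or, alternatively, group-strategyproof. Requiring Pareto optimality with distinct candidates restores the impossibility, and so does adding a second issue.

Several problems remain. We do not know whether a single proportional rule can be both weakly efficient and group-strategyproof on intervals. In the plane, we do not know whether a strategyproof rule can have threshold $O(n/k)$. Finally, the exponents in Theorems 14 and 19 are not known to be tight, and the number of candidates in Theorem 19 is very large. For unrestricted ballots over sufficiently many candidates, the true threshold might be a constant fraction of $n$ for every $k$.

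## References

1. D. Avramidis, M. de Berg, U. Schmidt-Kraepelin. Best-of-both worlds proportionality in structured committee elections. arXiv:2610.28151, 2026.
2. H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48, 2017.
3. P. Becker, M. Greger, D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.
4. D. Black. On the rationale of group decision-making. *Journal of Political Economy* 56, 1948.
5. F. Brandl, F. Brandt, D. Peters, C. Stricker. Distribution rules under dichotomous preferences: two out of three ain't bad. *EC*, 2021.
6. M. Brill, P. Gölz, D. Peters, U. Schmidt-Kraepelin, K. Wilker. Approval-based apportionment. *Mathematical Programming* 203, 2024.
7. M. Brill, J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.
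8. M. M. Casey, E. Elkind. Justified representation: from Hare to Droop. *WINE*, 2025.
9. J. M. Chambers. Algorithm 410: partial sorting. *Communications of the ACM* 14, 1971.
10. T. Delemazure, T. Demeulemeester, M. Eberl, J. Israel, P. Lederer. Strategyproofness and proportionality in party-approval multiwinner elections. *AAAI*, 2023.
11. E. Elkind, M. Lackner. Structure in dichotomous preferences. *IJCAI*, 2015.
12. B. Kluiving, A. de Vries, P. Vrijbergen, A. Boixel, U. Endriss. Analysing irresolute multiwinner voting rules with approval ballots via SAT solving. *ECAI*, 2020.
13. M. Lackner, P. Skowron. *Multi-Winner Voting with Approval Preferences*. Springer, 2023.
14. H. Moulin. On strategy-proofness and single peakedness. *Public Choice* 35, 1980.
15. D. Peters. Proportionality and strategyproofness in multiwinner elections. *AAMAS*, 2018. Revised version: arXiv:2104.08594.
16. G. Pierczyński, P. Skowron. Core-stable committees under restricted domains. *WINE*, 2022. arXiv:2108.01987.
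17. F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society* 30, 1930.
18. D. Springham, E. Elkind, B. de Keijzer, M. Polukarov. Multiwinner voting with interval preferences under incomplete information. arXiv:2510.11625, 2025.
19. D. Springham, E. Elkind, B. de Keijzer, M. Polukarov. Multiwinner voting with spatial preferences under incomplete information. arXiv:2607.01036, 2026.
20. X. Sui, C. Boutilier, T. Sandholm. Analysis and optimization of multi-dimensional percentile mechanisms. *IJCAI*, 2013.

## A Proof of Lemma 20

We use Ramsey's theorem in the following form.

**Fact 21 ([17]).** For all $b$ and $\kappa$ and all sufficiently large $m$, the following holds. If the subsets of $[m]$ of size at most $b$ are coloured with $\kappa$ colours, then there is a $b$-element set $H\subseteq[m]$ in which any two subsets of equal size have the same colour.

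*Proof of Lemma 20.* A *pattern of size $s$* is a profile of $n$ nonempty ballots with support $[s]$. A *table* assigns to each pattern, in a given range of sizes, a subset of its support. For each bound on the size there are finitely many patterns and finitely many tables.

Fix $b$, and take one of the given rules $f$ on a sufficiently large candidate set $[m]$. Colour each $s$-element set $S\subseteq[m]$, for $s\le b$, by the following table on the patterns of size $s$. Copy the pattern onto $S$ in increasing order, apply $f$, intersect the outcome with $S$, and copy the result back to $[s]$.

By Fact 21 there is a $b$-element set $H_b$ on whose subsets this table depends only on $s$. We obtain a table $\theta_b$ on all patterns of size at most $b$. For every profile supported in $H_b$, it describes the winners of $f$ within the support.

By finiteness and a diagonal argument, there is a table $\theta$ on all patterns such that, for every $s$, it agrees on the patterns of size at most $s$ with some $\theta_b$, where $b\ge s$. Every profile of finite subsets of $\mathbb Q$ is order-isomorphic to a unique pattern. Define $f^*$ by applying $\theta$ to this pattern and copying the result back. Then $f^*$ commutes with order-preserving relabellings and selects at most $k$ members of the support.

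A violation of strategyproofness or of the threshold bound involves at most two profiles, and so a finite number $s$ of points in total. Choose $b\ge s$ such that $\theta$ and $\theta_b$ agree up to size $s$, and embed these points in $H_b$ in increasing order. On the embedded profiles, $f^*$ corresponds to the outcome of $f$ restricted to the support. This restriction leaves a truthful voter's utility unchanged, and it can only lower her utility after a misreport. It also retains every elected candidate who appears on a ballot. The violation would therefore be a violation by $f$, a contradiction. ∎
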